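# The Price of Recalibration after Selection among Conformal Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

When several conformal predictors are available, one may select a small set separately at each input and then recalibrate. Hegazy, Aolaritei, Jordan and Dieuleveut do so using effective ranks, and reserve an auxiliary sample for the selection. We determine what this procedure can guarantee with $K$ predictors and $m$ calibration points. With the auxiliary sample, its stated coverage guarantee is false. We give the exact worst-case miscoverage and show that one additional rank restores validity. Without the auxiliary sample, their $\eta$-stable MinSE rule has worst-case coverage error of order $\sqrt{e^\eta/m}$, up to logarithms in $m$, however large $K$ is. Stability alone does not give this rate, as other stable rules lose $\sqrt{K/m}$. We also determine the cost of fitting the prior of MinSE on the same data.

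## 1 Introduction

Split conformal prediction turns a fixed score and $m$ calibration points into a set that covers a new label with probability at least $1-\alpha$ [12]. Given $K$ scores, it is natural to use at each input one whose set is small, but this choice can destroy coverage. Hegazy et al. [6] offer two remedies. The first restricts the choice to stable randomized rules, the best of which is their MinSE mechanism, and pays a factor $e^\eta$ in miscoverage. The second recalibrates after the choice, using the rank of each calibration point under the predictor selected for it. It gives the shortest intervals in their main experiments, but it divides the held-out data into one part for selection and one for calibration. We ask what this second remedy guarantees, and how much is lost if the data are not divided.

**Contributions and outline.** After fixing notation in Section 2, we show in Section 3 that the guarantee for divided data [6, Theorem 2] fails, even for i.i.d. samples. Under exchangeability, the worst-case miscoverage is exactly $(\lfloor\alpha(m+1)\rfloor+K-1)/(m+1)$, capped at one. Raising the final rank by one repairs the guarantee.

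Section 4 contains our main results, which concern undivided i.i.d. data. Write $(\eta,\tau)$ for the stability parameters and $N=e^\eta$. For fixed levels, $K\ge8$ and $6\le N\le K$, we obtain the following rates, with each square root capped at one.

| Selection rule | Worst-case coverage error |
|---|---|
| Any function of the set sizes, even if $(\log 6,0)$-stable | $\sqrt{K/m}$ |
| MinSE with a fixed prior | $\sqrt{N/m}+\tau\sqrt{K/m}$ |
| MinSE with a prior fitted on the same data | $\sqrt{N\log(eK/N)/m}+\tau\sqrt{K/m}$ |

The lower bounds hold up to constants, and the upper bounds up to a factor $O(\log^{3/2}m)$. Thus MinSE with $\tau=0$ and a fixed prior overfits as if there were only $e^\eta$ predictors. For the scores used in the experiments of [6], its coverage error vanishes uniformly if and only if $e^\eta=o(m)$.

**Related Work.** The stability framework of [6] builds on Zrnic and Jordan [16]. All our references to [6] are to its arXiv version of June 2025. Timans et al. [10] use a similar calibration of ranks for simultaneous coverage, and observe in simulations that it needs many more calibration points than scores.

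When one predictor is selected for all inputs, Yang and Kuchibhotla [14] bound the cost of reusing the calibration data by $O(\sqrt{\log K/m})$. Bai et al. [2] and Zeng et al. [15] bound the cost of more general tuning by the complexity of the tuned class. Pointwise selection involves $K$ data-dependent thresholds, so counting parameters gives nothing once $K$ exceeds $m$. Our bound for MinSE remains informative for every $K$. In learning theory, Akretche et al. [1] give risk bounds for randomized mixtures of experts that are logarithmic in the number of experts.

Liang et al. [7] and Wang and Wang [13] obtain exact validity without splitting, by enlarging the output to account for the unseen test label. Our lower bounds concern recalibration by effective ranks and do not apply to those methods.

Our upper bounds combine sample compression [8], a self-normalized inequality [3], and chaining with Maurey's idea of approximating a mixture by a sample of its components, familiar from margin bounds [9]. The difficulty here is that the mixture changes with the input, while one sample of predictors must serve all inputs. Our lower bounds adapt the classical cellwise majority construction [5, Chapter 14], so that the majority is computed by comparing conformal set sizes.

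## 2 Preliminaries in Post-selection Calibration

Let $n=m+1$ and $Z_i=(X_i,Y_i)$. The calibration set is $\mathcal D_{\rm cal}=(Z_1,\dots,Z_m)$ and the test point is $Z_n$. We assume $\ell:=\lfloor\alpha n\rfloor\ge1$, where $\alpha\in(0,1)$. The symbol $\lesssim$ hides universal constants.

Predictor $k\in[K]$ has a fixed score $s_k$. Let $s_{k,(R)}$ be its $R$-th smallest calibration score, with $s_{k,(0)}=-\infty$ and $s_{k,(R)}=+\infty$ for $R>m$, and put
$$C_k(x,R)=\{y:s_k(x,y)\le s_{k,(R)}\}.$$
A *rescaled residual* score has the form $|y-\mu_k(x)|/w_k(x)$ with $w_k>0$. At threshold $q$ it gives an interval of length $2w_k(x)q$. For such scores, size means length.

**Recalibration.** A selector assigns to each $x$ a probability vector $p(x)$ on $[K]$, which may depend on $\mathcal D_{\rm cal}$. Given the data, draw $k_i\sim p(X_i)$ independently for $i\in[n]$. The effective rank of calibration point $i$ is
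$$\hat R_i=\#\{j\le m:s_{k_i}(Z_j)\le s_{k_i}(Z_i)\}.$$
Let $\hat R$ be the $\ell$-th largest effective rank, which is also the $\lceil(1-\alpha)n\rceil$-th smallest. For an integer offset $d\ge0$, define
$$M_d=\mathbb P\{Y_n\notin C_{k_n}(X_n,\hat R+d)\mid\mathcal D_{\rm cal},k_1,\dots,k_m\}.$$
The marginal miscoverage is $\mathbb EM_d$. The procedure of [6] has $d=0$.

**Stable selection.** Let $N=e^\eta\ge1$ and $\tau\in[0,1)$. A selector is $(\eta,\tau)$-stable if some probability vector $b$, the prior, satisfies $\sum_k(p_k(x)-Nb_k)_+\le\tau$ for all $x$.

Given the sizes of $K$ preliminary sets at $x$, MinSE minimizes the expected size under this constraint. Explicitly, sort the predictors by size, breaking ties by index. Give mass $\tau$ to the first. Then distribute the remaining $1-\tau$ in order, adding up to $Nb_k$ to predictor $k$. With a uniform prior and $N=K$, this is the *smallest-set rule*. We call the thresholds that define the preliminary sets the *pilot thresholds*.

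## 3 Recalibration with an Auxiliary Sample

Suppose the pilot thresholds come from an independent auxiliary sample, on which we condition. The selector $p$ is then a fixed function. Theorem 2 of [6] states that $\mathbb EM_0\le\alpha$ in this setting.

**Example 1 (Overconfident specialists).** Let the data be i.i.d., with $X$ uniform on $[K]$ and $Y$ independently uniform on $(0,1)$. Set $s_k(x,y)=|y+2|$ if $x=k$, and $s_k(x,y)=|y+4|/4$ otherwise. All pilot thresholds lie in $(1,3)$. At input $x$, predictor $x$ has length below 6 and all others have length above 8, so the smallest-set rule selects predictor $x$.

Put $j=\lceil\ell/K\rceil$. At most $K$ points share an effective rank, so $\hat R\le n-j$. The largest scores of predictor $k$ belong to the points with $X=k$. Hence the test point is missed whenever its label is among the $j$ largest labels observed at its input. By symmetry,
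$$\mathbb EM_0\ge\frac Kn\,\mathbb E\min\{j,\operatorname{Bin}(n,1/K)\}.$$
For $m=99$ and $\alpha=0.1$, this exceeds $0.179$ when $K=9$, and $0.63$ when $K=100$. It tends to one as $K\to\infty$.

The proof in [6] treats effective ranks as unchanged when the test point is added. Each can in fact rise by one, and a single rank can be shared by $K$ points. The next theorem measures this effect exactly.

**Theorem 1 (Exact worst case and repair).** *Let $Z_1,\dots,Z_n$ be exchangeable and let the selector be fixed.*

*(i) We have $\mathbb EM_0\le\min\{1,(\ell+K-1)/n\}$. For all $m,K,\alpha$, the smallest-set rule attains equality for some exchangeable law and rescaled residual scores.*

*(ii) If the selector is $(\eta,\tau)$-stable, then $\mathbb EM_0\le(\ell+2N+2\tau K)/n$.*

*(iii) For every selector, $\mathbb EM_1\le\ell/n\le\alpha$.*

The repaired procedure returns the whole label space when $\hat R=m$. Some such output is unavoidable, because the bound of Example 1 with $j=1$ applies to every choice of a rank in $[m]$.

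## 4 Recalibration without an Auxiliary Sample

From now on, the data are i.i.d. from $P$ and each $s_k(Z)$ is atomless. The pilot thresholds are $s_{k,(r)}$, computed on $\mathcal D_{\rm cal}$ itself, where $r=\lceil(1-\tilde\alpha)n\rceil\le m$ for a preliminary level $\tilde\alpha$. A selector is *threshold-based* if $p(x)$ is a fixed function of $x$ and these $K$ thresholds. This includes every function of the set sizes. We write
$$\rho(t)=\min\{1,\sqrt{t/m}\}.$$

### 4.1 Lower Bounds

Suppose two predictors differ only on one cell of the input space, and both give narrow sets there. The one with fewer calibration errors in that cell has the smaller pilot threshold. Selecting the smaller set therefore minimizes empirical error on the cell. This can happen in many cells at once, and recalibration then mistakes the fitted noise for spare coverage.

**Theorem 2 (The cost of reuse).** *Fix $\alpha,\tilde\alpha\in(0,1)$. There are $c>0$ and $m_0$, depending only on these levels, with the following property. Let $m\ge m_0$, $K\ge8$, $6\le N\le K$ and $\tau\in[0,1)$. In each case below, there are a distribution and rescaled residual scores for which*
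$$\mathbb EM_d\ge\alpha+c\Delta\qquad\text{for all integers }0\le d\le c\Delta m.$$

*(i) For some $(\log6,0)$-stable function of the set sizes, $\Delta=\rho(K)$.*

*(ii) For MinSE with the uniform prior, $\Delta=\rho(N)+\tau\rho(K)$.*

*(iii) For MinSE with a fitted prior that minimizes the expected preliminary size at every input, $\Delta=\rho(N\log(eK/N))$.*

In words, one additional rank no longer suffices. When $N\le m$, any fixed offset that makes MinSE valid must be at least of order $\sqrt{Nm}$. Part (i) shows that stability by itself cannot replace the auxiliary sample.

### 4.2 Matching Guarantees via Subsampling

MinSE has a property that general stable rules lack: it can be imitated by looking at a few predictors drawn from the prior.

**Lemma 1 (Subsampling MinSE).** *Fix the set sizes and values $v_1,\dots,v_K\in\{0,1\}$. Let $p$ be the output of MinSE with $\tau=0$, and let $\varphi=\sum_kp_kv_k$. For an integer $u\ge1$, draw $\lceil Nu\rceil$ predictors independently from $b$ and sort them by size, breaking ties by index. Let $\varphi^{(u)}$ be the average of $v_k$ over the first $u$ entries of this list. Then*
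$$\mathbb E(\varphi^{(u)}-\varphi)^2\le4/u.$$

The draws do not depend on the input. So the miscoverage of MinSE is, up to error $u^{-1/2}$, a function of only $O(Nu)$ calibration points. Applying this at all scales $u$ gives our upper bound.

**Theorem 3 (Coverage without splitting).** *Let $d\in\{0,1\}$. The following hold for arbitrary scores and any measurable notion of size.*

*(i) Every threshold-based selector satisfies $\mathbb E|M_d-\alpha|\lesssim\rho(K\log n)$.*

*(ii) For every $N\ge1$, MinSE satisfies*
$$\mathbb E|M_d-\alpha|\lesssim\rho(N\Gamma)\log\frac e{\rho(N\Gamma)}+\tau\rho(K\log n).$$
*Here $\Gamma=\log n$ if the prior is fixed, and $\Gamma=\log(nK)$ if the prior is any function of $\mathcal D_{\rm cal}$.*

For a fixed prior and $\tau=0$, the bound does not involve $K$. It controls both undercoverage and overcoverage, conditionally on the calibration data. By comparison, the bound $N\tilde\alpha+\tau$ of [6, Corollary 1], which applies without recalibration, can overstate the miscoverage by a factor $N$.

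Theorems 2 and 3 give the table of Section 1. For its last row, note that fitted priors include the uniform one, and that $\log(nK)\le2\log n+\log(K/N)$ when $N\le m$.

### 4.3 Sharp Thresholds for Rescaled Residuals

We do not know whether the logarithms in Theorem 3 are necessary. For rescaled residual scores, they do not affect the point at which reuse breaks down.

**Theorem 4 (When the auxiliary sample can be dropped).** *Fix $\alpha,\tilde\alpha$ and $d\in\{0,1\}$. Let $\mathcal W$ be the supremum of $\mathbb E|M_d-\alpha|$ over distributions, rescaled residual scores and, for MinSE, priors of the stated kind. Let $m\to\infty$, with $K\ge8$ and $6\le N\le K$ varying arbitrarily.*

*(i) For the smallest-set rule, $\mathcal W=\Theta(\rho(K))$.*

*(ii) For MinSE with $\tau=0$ and a fixed prior, $\mathcal W\to0$ if and only if $N=o(m)$.*

*(iii) For MinSE with $\tau=0$ and a fitted prior, $\mathcal W\to0$ if and only if $N\log(eK/N)=o(m)$.*

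## Outline of the Appendix

Appendix A.1 treats the auxiliary-sample setting. Appendices A.2, A.3 and A.4 prove the lower bounds, the upper bounds and the sharp thresholds under reuse.

## A Proofs

Two of the proofs use the following observation. Any scores $s_k(X)\in(1,4)$ and widths $w_k(X)\in\{1,4,16\}$ can be realized as rescaled residuals, by taking $Y=0$ and $\mu_k=w_ks_k$. Pilot thresholds then lie in $(1,4)$. A smaller width therefore always gives a strictly smaller set, and predictors of equal width are ordered by their thresholds.

### A.1 Proofs of Section 3

**Proof of Theorem 1.** Rank all $n$ points under each predictor, breaking score ties with independent uniform variables. Let $A_i$ be the rank of point $i$ under predictor $k_i$. The vector $(A_1,\dots,A_n)$ is exchangeable, and each value occurs in it at most $K$ times. Let $a_1\ge\dots\ge a_n$ be its sorted entries, and let $B_i$ be the $\ell$-th largest of $(A_j)_{j\ne i}$.

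For $i\le m$ we have $A_i\le\hat R_i+1$, so $B_n\le\hat R+1$. A miss with offset $d$ implies $A_n\ge\hat R+d+1$. Hence
$$\mathbb EM_d\le\mathbb P\{A_n\ge B_n+d\}=\frac1n\,\mathbb E\,\#\{i:A_i\ge B_i+d\}.\tag{1}$$
At most $\ell$ indices satisfy $A_i>B_i$, since among any $\ell+1$ indices the one with the smallest $A_i$ does not. This proves (iii). If $A_i\ge B_i$, then $A_i\ge a_\ell$. At most $\ell-1$ entries exceed $a_\ell$ and at most $K$ equal it, which proves the bound in (i).

For (ii), condition on the data and the tie-breakers. Then $A_i$ and $B_i$ are independent, and $B_i\in\{a_\ell,a_{\ell+1}\}$. Each predictor has exactly one point of rank $a$, and $p_k\le Nb_k+\tau$. Thus $\sum_i\mathbb P\{A_i=a\}\le N+\tau K$ for every $a$, and
$$\sum_i\mathbb P\{A_i=B_i\}\le\sum_a\big(\mathbb P\{a_\ell=a\}+\mathbb P\{a_{\ell+1}=a\}\big)\sum_i\mathbb P\{A_i=a\}\le2(N+\tau K).$$
Adding the at most $\ell$ indices with $A_i>B_i$ in (1) gives (ii).

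For equality in (i), put $t=n-\ell+1$ and $K'=\min\{K,t\}$. Let the data be a uniformly random ordering of $n$ points named $1,\dots,n$. Predictor $k\le K'$ scores these points in increasing order, except that $k$ and $t$ are exchanged. Choose the widths so that point $k\le K'$ selects predictor $k$ and every other point selects predictor 1.

If the test point is $k\le K'$, the other $t-1=n-\ell$ points of $[t]$ have effective rank at most $t-1$. So $\hat R\le t-1$. The test score exceeds $t-1$ calibration scores, and it is missed. If the test point is one of $t+1,\dots,n$, then $\hat R\le t$ and the test score exceeds at least $t$ calibration scores, so it is missed again. Thus $K'+\ell-1=\min\{n,\ell+K-1\}$ of the $n$ equally likely test points are missed. ∎

### A.2 Proofs of Section 4.1

All parts of Theorem 2 use one construction, with a number of cells $D\ge1$ chosen later. Let $\pi=\frac18\min\{\alpha,1-\alpha,\tilde\alpha,1-\tilde\alpha\}$.

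The input $X=(G,\sigma,U)$ has independent coordinates. With probability $1-\pi$ we have $G=0$, and the point is *background*. Otherwise the point is *active*, and its cell $G$ is uniform on $[D]$. The sign $\sigma$ is uniform on $\{-1,1\}$, and $U$ is uniform on $(1,2)$. Each predictor has a type $\theta_k\in\{-1,0,1\}^D$ and the score
$$s_k=\begin{cases}U+1&\text{if }G=0,\\ U+2\quad(\text{high})&\text{if }G\ge1\text{ and }\theta_{k,G}=-\sigma,\\ U\qquad\ \ (\text{low})&\text{otherwise.}\end{cases}$$

In the calibration set, let $A$ count the active points, let $S_g$ be the sum of the signs in cell $g$, and let $H_k\le A$ count the high scores of predictor $k$. Call $\{A\le2\pi m\}$ the good event. For large $m$ and $d\le\pi m$, it implies
$$A<r\le m-A,\qquad A<n-\ell,\qquad 2A+d+1\le\ell.\tag{2}$$
For $A<R\le m-A$, the threshold $s_{k,(R)}$ is the $(R-A+H_k)$-th smallest background score. On the good event, the pilot thresholds are therefore ordered exactly as the counts $H_k$.

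**Lemma 2 (Cellwise majorities).** *Suppose that, on the good event, the selector satisfies the following for some constants $p_+\ge p_-$.*

- *It depends only on $G$ and the calibration pairs $(G_i,\sigma_i)$.*
- *At background inputs, it selects predictors of type zero.*
- *In cell $g$, the selected type has $g$-th coordinate $\hat\sigma_g$ with probability $p_+$, $-\hat\sigma_g$ with probability $p_-$, and zero otherwise. Here $\hat\sigma_g$ is a sign with $\hat\sigma_gS_g=|S_g|$.*

*Then, for large $m$ and $0\le d\le\pi m$,*
$$\mathbb EM_d\ge\alpha+\frac\pi4(p_+-p_-)\min\{1,\sqrt{D/n}\}-\frac{d+c_\pi}m,$$
*where $c_\pi$ and the required size of $m$ depend only on $\pi$.*

**Proof.** Put $\bar p=(p_++p_-)/2$ and $\delta=(p_+-p_-)/2$. Let $H\le A$ count the calibration points whose selected score is high. On the good event,
$$\mathbb E[H\mid A]=\bar pA-\delta W(A),$$
where $W(a)\le a$ is the expectation of $\sum_g|S_g|$ for $a$ active points.

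On this event, the background points have effective ranks $A+1,\dots,m$, each once. Selected low scores have rank at most $A$, and selected high scores have rank above $m-A$. By (2), the $\ell$-th largest effective rank is
$$\hat R=n-\ell+H,\qquad\text{and}\qquad A<\hat R+d\le m-A.$$

An active test point is thus missed whenever its selected score is high. Its sign is independent of the selection, so active test points contribute at least $\pi\bar p-\mathbb P\{A>2\pi m\}$ to $\mathbb EM_d$.

A background test point is missed when it exceeds the $(\ell-H-d)$-th largest of the $m-A$ background scores. Given the pairs $(G_i,\sigma_i)$ and the selections, these scores are still i.i.d. So this has probability $(\ell-H-d)/(n-A)$.

Let $A'\sim\operatorname{Bin}(n,\pi)$. Since $(1-\pi)\mathbb P\{A=a\}/(n-a)=\mathbb P\{A'=a\}/n$, background test points contribute at least
$$\frac1n\,\mathbb E\big[(\ell-d-\bar pA'+\delta W(A'))\,\mathbf 1\{A'\le2\pi m\}\big].$$
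The factor before the indicator is at most $n$. Removing the indicator and adding the two contributions gives
$$\mathbb EM_d\ge\frac{\ell-d}n+\frac\delta n\,\mathbb EW(A')-2\,\mathbb P\{A'>2\pi m\}.$$
The last probability is $O_\pi(1/m)$ by Chebyshev's inequality, and $\ell/n\ge\alpha-1/n$.

Finally, $\mathbb EW(A')=D\,\mathbb E|S|$, where $S$ is a sum of $n$ independent symmetric variables in $\{-1,0,1\}$, each nonzero with probability $\pi/D$. With $\nu=n\pi/D$, we have $\mathbb ES^2=\nu$ and $\mathbb ES^4\le\nu+3\nu^2$. Hölder's inequality gives
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac12\min\{\nu,\sqrt\nu\}.$$
Hence $\mathbb EW(A')/n\ge\frac\pi2\min\{1,\sqrt{D/n}\}$. ∎

**Proof of Theorem 2.** We choose types and widths so that Lemma 2 applies. Predictors not mentioned have type zero. Let $e_g$ be the $g$-th unit vector. On the good event, type $e_g$ has a smaller pilot threshold than type $-e_g$ exactly when $S_g>0$, and they tie when $S_g=0$.

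*Part (i).* Take $D=\lfloor K/8\rfloor\ge K/16$. Include one predictor of each type $\pm e_g$, and three teams of $\lfloor K/4\rfloor$ predictors with types $(1,\dots,1)$, $(-1,\dots,-1)$ and zero. The two single predictors $\pm e_g$ have width 1 in cell $g$. All other widths are 4.

If the smallest set has length below 8, it belongs to a single predictor $\pm e_g$, and we select uniformly from the team of the same sign. Otherwise we select uniformly from the zero team. Every selection probability is at most $1/\lfloor K/4\rfloor\le6/K$, so this rule is $(\log6,0)$-stable. It has $p_+=1$ and $p_-=0$.

*Part (ii), first term.* Take $D=\lfloor(N-2)/4\rfloor\ge N/10$ and $t=\lceil K/N\rceil$, so that $(2D+1)t\le K$. Give each type $\pm e_g$ to a block of $t$ consecutive predictors. At least $t$ predictors of type zero remain.

In cell $g$, use width 1 for types $\pm e_g$, width 4 for type zero, and width 16 otherwise. At background inputs, use width 1 for type zero and width 4 otherwise. MinSE is supported on the first $t$ predictors in its order, so $p_+=1$ and $p_-=0$.

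*Part (ii), second term.* Take $D=\lfloor K/4\rfloor\ge K/8$, one predictor of each type $\pm e_g$, and the same widths. At least $K/2$ predictors have type zero. Their caps sum to at least $N/2\ge1$, so they absorb all mass not given to earlier predictors. Thus
$$p_+=\min\{1,\tau+N/K\},\qquad p_-=\min\{N/K,1-p_+\},$$
and $p_+-p_-\ge\tau$. For part (ii), we use the construction corresponding to the larger term of $\Delta$.

*Part (iii).* Put $Q=\lfloor N/3\rfloor$ and $a=\lfloor\log_2(2K/N)\rfloor$. Form $Q$ groups of $a$ cells, so that $D=Qa\ge N\log(eK/N)/10$. For each group, include one predictor for each sign vector on its cells, with zero coordinates elsewhere. This uses $Q2^a\le2K/3$ predictors. These have width 1 on their own group, and type zero has width 1 on the background. All other widths are 4.

Let the prior be uniform on the first predictor of type zero and, for each group, its first predictor with the smallest pilot threshold. Since $Q+1\le N$, MinSE selects a smallest set at every input, so this prior is optimal at every input. A predictor minimizing $H_k$ within a group has a majority sign in each of the group's cells. Hence $p_+=1$ and $p_-=0$.

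In every case, Lemma 2 gives $\mathbb EM_d\ge\alpha+c'\Delta-(d+c_\pi)/m$ for $d\le\pi m$, with $c'>0$ depending only on $\pi$. Since $m^{-1/2}\le\Delta\le2$, the theorem follows with $c=\min\{c'/3,\pi/2\}$ and $m_0$ large enough. ∎

### A.3 Proofs of Section 4.2

**Proof of Lemma 1.** Divide $[0,1]$ into consecutive intervals of lengths $b_k$, in the order used by MinSE. Let $v(\cdot)$ equal $v_k$ on the interval of predictor $k$. Then $\varphi=N\int_0^{1/N}v$.

Generate the $h=\lceil Nu\rceil$ draws from independent uniform points in $[0,1]$. Then $u\varphi^{(u)}$ is the sum of $v$ over the $u$ leftmost points. Let $B$ count the points in $[0,1/N]$, and let $B'$ be the sum of $v$ over them. As $B'$ is the sum over the $B$ leftmost points,
$$u|\varphi^{(u)}-\varphi|\le|B-u|+|B'-u\varphi|.$$
For $\theta\in[0,1]$ and $V\sim\operatorname{Bin}(h,\theta/N)$, the bounds $u\le h/N\le u+1/N$ give
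$$\mathbb E(V-u\theta)^2\le\Big(u+\frac1N\Big)\theta\Big(1-\frac\theta N\Big)+\frac{\theta^2}{N^2}=u\theta+\frac{\theta-u\theta^2}N\le u\theta+1-\theta\le u.$$
Apply this to $B$ with $\theta=1$ and to $B'$ with $\theta=\varphi$, and use the triangle inequality in $L^2$. ∎

Write $P_m$ for the empirical law of the calibration set. Call a random function $g$ *$h$-local* if
$$g(z)=\Phi\big(z;(j_a,q_a,q_a')_{a\le h}\big)$$
for a fixed bounded measurable $\Phi$. Here each $j_a$ is a predictor, and $q_a,q_a'$ are chosen in any way from its calibration scores and $+\infty$.

**Lemma 3 (Compression).** *Let $g$ be $h$-local, with $\mathbb E[Pg^2+P_mg^2]\le2v^2$. Then*
$$\mathbb E|(P-P_m)g|\le7v\sqrt{h\Gamma/m},$$
*where $\Gamma=\log n$ if the predictors $j_a$ are fixed, and $\Gamma=\log(nK)$ otherwise.*

**Proof.** Specify the predictors and, for each threshold, the calibration index that supplies it or the value $+\infty$. This gives a family of $F$ candidate functions that contains $g$. We have $F\le n^{2h}$ for fixed predictors and $F\le(Kn^2)^h$ otherwise.

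Each candidate $f$ is determined by the points in a fixed index set $I$ with $|I|\le2h$. Put $W_i=f(Z_i)-Pf$ and $\varsigma^2=Pf^2-(Pf)^2$.

As in [3], we use $e^{x-x^2/2}\le1+x+x^2/2$. This holds for all real $x$, because $\log(1+x+x^2/2)-x+x^2/2$ vanishes at zero and its derivative has the sign of $x$. Fix a real $t$. Given the points in $I$, the factors $\exp(tW_i-t^2(W_i^2+\varsigma^2)/2)$ with $i\notin I$ are then independent with mean at most one. Those with $i\in I$ are at most $e^{1/2}$. Therefore
$$\mathbb E\exp\Big(t\sum_{i\le m}W_i-\frac{t^2}2\sum_{i\le m}(W_i^2+\varsigma^2)\Big)\le e^h.$$

Also $\sum_i(W_i^2+\varsigma^2)\le2m(P_mf^2+Pf^2)$. Sum over the candidates and both signs of $t$, and apply Jensen's inequality. For every $t>0$, this gives
$$tm\,\mathbb E|(P-P_m)g|\le2t^2mv^2+\log(2Fe^h)\le2t^2mv^2+5h\Gamma.$$
Optimizing over $t$ gives the bound $v\sqrt{40h\Gamma/m}$. ∎

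**Proof of Theorem 3.** For $z=(x,y)$, define
$$\varphi_R(z)=\sum_kp_k(x)\mathbf 1\{s_k(z)>s_{k,(R)}\},\qquad\varphi=\varphi_{\hat R+d}.$$
Then $M_d=P\varphi$.

*Step 1: the empirical miscoverage is close to $\alpha$.* Each predictor has exactly one calibration point of each rank in $[m]$. Hence
$$0\le P_m\varphi_{R-1}-P_m\varphi_R\le T/m\qquad(R\ge1),$$
with $T=\min\{K,m\}$ for any selector. For MinSE we may take $T=N+\tau\min\{K,m\}$. Indeed, the capped masses contribute at most $\sum_kNb_k$, and the extra mass contributes at most $\tau$ at each of at most $\min\{K,m\}$ points.

Let $\hat F(R)=\frac1m\#\{i:\hat R_i>R\}$. Given $\mathcal D_{\rm cal}$, the effective ranks are independent and $\hat F(R)$ has mean $P_m\varphi_R$. After symmetrization, the deviations are partial sums of a simple random walk divided by $m$. Doob's $L^2$ inequality then gives
$$\mathbb E\max_R|\hat F(R)-P_m\varphi_R|\le4/\sqrt m.$$
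By the definition of $\hat R$, we have $\hat F(\hat R)\le(\ell-1)/m\le\alpha$ and $\hat F(\hat R-1)\ge\ell/m\ge\alpha-1/m$. Consequently, for $d\in\{0,1\}$,
$$\mathbb E|M_d-\alpha|\le\mathbb E|(P-P_m)\varphi|+\frac4{\sqrt m}+\frac{1+2T}m.\tag{3}$$
The last two terms are absorbed by the claimed bounds whenever those are nontrivial. For a threshold-based selector, $\varphi$ is $K$-local and bounded by one, so Lemma 3 proves (i).

*Step 2: MinSE with $\tau=0$.* Put $\varepsilon=\sqrt{N\Gamma/m}$ and assume $\varepsilon<1$, as otherwise the bound is trivial. Given $\mathcal D_{\rm cal}$ and $k_1,\dots,k_m$, draw $J_1,J_2,\dots$ independently from $b$.

Define $\varphi^{(u)}(z)$ as in Lemma 1, using the first $\lceil Nu\rceil$ draws, the preliminary sizes at $x$, and $v_k=\mathbf 1\{s_k(z)>s_{k,(\hat R+d)}\}$. This function uses two thresholds per drawn predictor, so it is $\lceil Nu\rceil$-local. Lemma 1 holds conditionally for every $z$, including the calibration points. Thus
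$$\mathbb E\,P(\varphi^{(u)}-\varphi)^2\le4/u,\qquad\mathbb E\,P_m(\varphi^{(u)}-\varphi)^2\le4/u.\tag{4}$$

Set $g_0=\varphi^{(1)}$ and $g_j=\varphi^{(2^j)}-\varphi^{(2^{j-1})}$ for $j\ge1$. By (4), Lemma 3 applies to $g_j$ with $h\le2^{j+1}N$ and $v=5\cdot2^{-j/2}$. For a fixed prior, the draws are independent of the data, so we apply the lemma conditionally on them and average using Jensen's inequality. For both kinds of prior,
$$\mathbb E|(P-P_m)g_j|\le50\varepsilon\qquad\text{for every }j\ge0.$$
Let $L=\lceil2\log_2(1/\varepsilon)\rceil$. Summing over $j\le L$ and bounding the remainder by (4) gives
$$\mathbb E|(P-P_m)\varphi|\le50(L+1)\varepsilon+4\cdot2^{-L/2}\lesssim\psi(\varepsilon),$$
where $\psi(\varepsilon)=\varepsilon\log(e/\varepsilon)$ for $\varepsilon\le1$ and $\psi(\varepsilon)=1$ otherwise.

*Step 3: general $\tau$.* MinSE is a mixture of two rules. The smallest-set rule has weight $\tau$. MinSE with cap factor $N/(1-\tau)$ and no extra mass has weight $1-\tau$.

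The bounds on $(P-P_m)\varphi$ above did not use how the final rank was chosen, so they apply to each component. The first contributes $\lesssim\tau\rho(K\log n)$. The second contributes $\lesssim(1-\tau)\psi(\varepsilon/\sqrt{1-\tau})\le\psi(\varepsilon)$, because $\psi(\varepsilon)/\varepsilon$ is nonincreasing. Together with (3), this proves (ii). ∎

### A.4 Proofs of Section 4.3

**Proof of Theorem 4.** All lower bounds follow from Theorem 2, taking $N=K$ for the smallest-set rule. For the upper bounds we use Dudley's estimate [11, Theorem 8.3.23]: a class of sets of VC dimension at most $V$, with $V\ge1$, satisfies $\mathbb E\sup|P-P_m|\lesssim\sqrt{V/m}$.

Fix a list of $h$ predictors, with repetitions allowed, and an integer $u\le h$. For $q\in(0,\infty)^h$ and $q'\in(0,\infty]^h$, let $g_{q,q'}(z)$ be the average of $\mathbf 1\{s_j(z)>q'_j\}$ over the $u$ entries with the smallest $w_j(x)q_j$. Ties are broken in a fixed order. We count the patterns of these functions on $V$ points. For $u=1$, the count of selections is the familiar one for tropical arrangements [4].

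A small perturbation of $q$ removes the ties at these points without changing the selections. The selected subsets $E_1,\dots,E_V$ then uniquely minimize
$$\sum_{i\le V}\sum_{j\in E_i}\big(\log w_j(x_i)+\log q_j\big)$$
among all sequences of $u$-element subsets.

Let $V_j$ count the uses of entry $j$. Among sequences with the same counts, the contribution of $q$ is constant. The counts therefore determine the selections. They sum to $uV$, so there are at most $\binom{uV+h}h\le(e(1+uV/h))^h$ possible selections. For each one, varying $q'$ gives at most $\prod_j(V_j+1)\le(1+uV/h)^h$ patterns.

Hence, for each $a\in[u]$, the sets $\{g_{q,q'}\ge a/u\}$ can shatter $V$ points only if
$$2^{V/h}\le e(1+uV/h)^2,\tag{5}$$
which forces $V\lesssim h\log(2u)$. Taking $u=1$ and $h=K$, and using (3), proves (i).

For MinSE, take $h=\lceil Nu\rceil$. If the prior is fixed, condition on the drawn list. If it is fitted, allow all multisets of $h$ predictors, each listed in index order. There are at most $\binom{K+h}h\le(2eK/N)^h$ of them, which multiplies the right side of (5) by $2eK/N$.

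The VC dimension is therefore $\lesssim\kappa u\log(2u)$, where $\kappa=N$ for a fixed prior and $\kappa=N\log(eK/N)$ for a fitted one. Since $\varphi^{(u)}$ is the average of the indicators of its $u$ level sets, (3) and (4) give
$$\mathbb E|M_d-\alpha|\lesssim\sqrt{\frac{\kappa u\log(2u)}m}+\frac1{\sqrt u}+\frac Nm.$$
If $\kappa/m\to0$, let first $m\to\infty$ and then $u\to\infty$. This proves (ii) and (iii). ∎
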